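# Strategic Alliance Against an Attacker of Unknown Hash Power

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much protection a standby alliance of honest miners can give to a proof-of-work ledger when the strength of the attacker is unknown. The network is synchronous, the honest nodes are fixed and stay online, and signatures and a random oracle are available, but nobody has a certified identity. The hash rate that answers a call is assumed to lie between $H$ and $2H$, for a known $H$. Under these assumptions no upper bound on the attacker has to be known. We construct a ledger that is consistent against every polynomial-time attacker and does no mining unless attacked. Against an attacker of unknown rate $A$ with no head start, it confirms transactions in $O(\kappa(1+A/H))$ rounds, where $\kappa$ is a statistical security parameter. The reason is that delaying a block by $L$ rounds, for $L$ above a constant multiple of $\kappa$, costs $\Omega(HL^2/\kappa)$ hashes. No protocol can charge more than $HL^2/4$. When one defender directs all honest hash power, the optimal price of delaying a single block beyond round $2r+1$ is exactly $Hr(r-1)$.

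# 1. INTRODUCTION

A proof-of-work Blockchain lets anonymous nodes keep a common ledger, provided that honest miners hold most of the computational power [2-4]. This protection is expensive and fragile. The honest miners must outwork the attacker at all times, and an attacker who outworks them for a while can reverse a payment. The cost of such an attack is only linear in its duration [5].

The *Strategic Alliance for Blockchain Governance Game* of Kim [1] proposes another defense. A defender makes agreements with $\eta$ honest miners and calls on them when an attack is imminent. Each accepts with probability $\varrho$. The questions are when to call and how many allies to keep. In [1] the attacker is a marked Poisson process of known intensity, and the call is made one observation before it reaches half of the nodes. That moment depends on the future, and the network is still lost if the attacker keeps a majority after the call. It is natural to ask what an alliance can achieve against an arbitrary attacker whose power is unknown and may be much larger than its own.

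Several works go beyond an honest majority. Andrychowicz and Dziembowski [6] and Katz, Miller and Shi [7] obtain broadcast from proofs of work under a dishonest majority, but a bound on the attacker's power is built into their protocols. The protocol of Leshno, Shi and Pass [8] is consistent against any attacker, but needs an honest majority to make progress. Choi et al. [9] achieve broadcast among an unknown number of parties without proofs of work, in a time that grows with the number of parties that join. A fixed price per identity does not bound that number, because the attacker can keep buying identities. Gupta, Saia and Young [10] describe Sybil defenses whose cost grows as the square root of the attacker's spending, against an attacker with a minority share.

This paper shows that a known amount of *honest* power can replace every known bound on the attacker, for consistency and progress together. The attacker cannot cause disagreement, and the delay that it can cause has a quadratic price. Since an attacker of fixed rate accumulates work only linearly, it must eventually let the block through. To our knowledge, this is the first proof-of-work protocol without certified identities that is both consistent and live against attackers of every rate. The price is optimal up to a factor $O(\kappa)$ for uncoordinated allies. For a coordinated alliance it is determined exactly.

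The construction uses signature chains [11], the committee form of these chains [12], trust graphs and transferable evidence [13, 14], graded values [15] and the locking rule of Paxos [16]. The lower bound adapts the line argument of Garay, Katz, Koo and Ostrovsky [17]. The new ingredients are a certificate that remains sound when the attacker has been underestimated, which allows the estimate to be raised safely, and a seniority rule for keys, which gives the exact price.

The results concern nodes that stay online in a synchronous network. Some restriction of this kind is needed, since nodes that join late without trusted information require an honest majority [18]. We count hashes and rounds. Communication is polynomial but is not optimized.

Section 2 gives the model, states the main results and proves the lower bound. Section 3 constructs the protocol for uncoordinated allies. Section 4 solves the coordinated case and derives the size of the alliance. Section 5 concludes.

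# 2. STOCHASTIC MODEL FOR A NETWORK WITH STANDBY MINERS

## 2.1 Basic Model

Time runs in rounds $t=1,2,\dots$. A fixed set of *honest nodes* is online throughout. They run the same program and know neither their number nor each other's keys. A message sent by an honest node in round $t$ reaches all honest nodes in round $t+1$, with no indication of its origin. The *attacker* sees every message immediately and may deliver additional messages to any nodes it chooses. It cannot corrupt honest nodes during the execution.

All parties run in time polynomial in a security parameter $\lambda$, and all numerical parameters are polynomially bounded. Anyone may create keys for an existentially unforgeable signature scheme at no cost.

Work is modeled as in [4] by a random function $F$ with $\lambda$-bit values, read as numbers in $[0,1]$. A *query* returns $F(x)$ and costs one unit. Testing a claim $F(x)=y$ is free. The attacker has *rate* $A$ if it makes at most $A$ queries per round and none before round 1.

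We write $\mathrm{negl}$ for a quantity negligible in $\lambda$. It absorbs the rounding of $F$ and the following events, which we disregard from now on: a forged signature, a repeated or guessed honest key or random string, and a successful test at a point that nobody has queried.

At each call, every honest node has a hash rate, possibly zero, which it keeps during that call. Nodes with positive rate are *allies* and the others are *observers*. The allies may differ from call to call. We assume that

$$H\le \text{total rate of the allies}\le 2H, \tag{2.1}$$

where the integer $H\ge1$ is known. For example, let $\eta$ members of rate $q$ accept independently with probability $\varrho$, as in [1]. Then (2.1) holds with $H\approx\frac23\varrho\eta q$, except with probability $e^{-\Omega(\varrho\eta)}$ per call. The lower bound in (2.1) is needed for safety. The upper bound is used only to estimate delay and honest work.

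Each honest node has an *input*, which is a finite set of strings called *entries*. It must *decide* on a finite set of entries, called a *block*. An execution is *safe* if all blocks decided by honest nodes are equal and contain every honest input. Conflicting payments within a block are settled by any fixed rule, so safety excludes double spending.

In our protocols the *pool* $M_i(t)$ consists of all messages that node $i$ has received or created up to round $t$. Nodes forward everything new, so that

$$M_i(t)\subseteq M_j(t+1)\qquad\text{for all honest } i,j. \tag{2.2}$$

## 2.2 Main Results

**Theorem 1.** *In the model of Section 2.1, for every integer $\kappa\ge1$ there is a protocol, depending only on $H$, $\kappa$ and $\lambda$, with the following property. For every attacker and every polynomial horizon $N$, with probability at least $1-2e^{-\kappa}\log_2N-\mathrm{negl}$, the following hold up to round $N$.*

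*(i) The execution is safe. If one honest node decides in round $t$, all decide by round $t+1$.*

*(ii) If $L\ge2^{10}\kappa$ and no honest node has decided by round $L$, then by that round the attacker has made more than*

$$\frac{HL^2}{2^{16}\kappa} \tag{2.3}$$

*queries, counting any made before round 1.*

*(iii) If the attacker sends nothing, all honest nodes decide by round 6 and make no query.*

Nodes stop when they decide. Hence an attacker who makes $T$ queries causes a delay $L$ and honest work $W$ with

$$L=O\big(\kappa+\sqrt{\kappa T/H}\big),\qquad W=O\big(\kappa H+\sqrt{\kappa TH}\big). \tag{2.4}$$

**Corollary 1.** *In the same model there is a ledger protocol, depending only on $H$, $\kappa$ and $\lambda$, for which the following hold up to round $N$ with probability at least $1-2Ne^{-\kappa}-\mathrm{negl}$. The honest ledgers are prefixes of one sequence of blocks. If the attacker has rate $A$, every entry given to an honest node is in all honest ledgers within $O(\kappa(1+A/H))$ rounds. If the attacker sends nothing, no honest node mines.*

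For the converse, fix any alliance of total rate exactly $H$, and let the honest nodes be this alliance and one observer. Call a protocol *$\delta$-correct* if, for all inputs and every attacker of polynomial rate, with probability at least $1-\delta$ the execution is safe and all honest nodes decide in polynomial time.

**Theorem 2.** *Consider any $\delta$-correct protocol and any $L\ge2$.*

*(i) There is an attacker of rate at most $H(L-2)/2$, making at most*

$$H\left\lfloor (L-2)^2/4\right\rfloor \tag{2.5}$$

*queries in total, such that on empty inputs the observer decides by round $L$ with probability at most $L\delta+\mathrm{negl}$.*

*(ii) Let $\delta\le1/(3L)$ and let $\lambda$ be large. Suppose that for all inputs and every attacker making at most $T$ queries, with probability at least $1-\delta$ the honest nodes decide by round $L$ and make at most $W$ queries by then. Then $WL>2T$.*

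Thus (2.3) is optimal up to a factor $O(\kappa)$. So is the delay in Corollary 1, as the choice $L=\lfloor2A/H\rfloor+2$ shows. For $T\ge\kappa H$, so is the product $WL$ in (2.4).

## 2.3 Proof of Theorem 2

Consider an imaginary line of groups $G_0,\dots,G_L$ that run the protocol with a common oracle. The group $G_d$ is one observer if $d$ is even, and a copy of the alliance if $d$ is odd. A message sent in $G_d$ is delivered in the next round to $G_{d-1}$, $G_d$ and $G_{d+1}$ only. One node of $G_L$ has input $\{u\}$, where $u$ is a uniform $\lambda$-bit string. All other inputs are empty.

For each $d<L$, the line is a legitimate execution in which $G_d\cup G_{d+1}$ is honest and the attacker simulates the other groups. By a union bound, with probability at least $1-L\delta$ all groups decide on the same block, and this block contains $u$.

The view of $G_0$ up to round $L$ does not depend on $u$. A block decided by $G_0$ by that round has polynomial size, so it contains $u$ with negligible probability. Therefore, in the line,

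$$\mathbb P\{G_0\text{ decides by round }L\}\le L\delta+\mathrm{negl}. \tag{2.6}$$

(i) Let $G_0\cup G_1$ be honest, and let the attacker simulate each $G_d$ with $d\ge2$ only in rounds $1,\dots,L-d$. By induction on time, each $G_d$ behaves as in the line up to round $L-d$. So (2.6) still holds. Only the odd groups with $3\le d\le L-1$ cost the attacker anything. There are at most $(L-2)/2$ of them, and their total cost is at most

$$H\sum_{d=3,5,\dots}\max(L-d,0)=H\left\lfloor (L-2)^2/4\right\rfloor .$$

(ii) Suppose that $WL\le2T$. For odd $d$, let $G_{d-1}\cup G_d$ be honest. Let the attacker simulate the other groups for $L$ rounds, and quit as soon as a simulated alliance is about to exceed $W$ queries. It makes at most $WL/2\le T$ queries.

In the line, let $E_d$ be the event that $G_d$ exceeds $W$ queries in some round $t\le L$ and that no alliance did so before round $t$. On $E_d$, the group $G_d$ also exceeds $W$ against the attacker just described. Hence $\mathbb P(E_d)\le\delta$.

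If no $E_d$ occurs, the line agrees up to round $L$ with the execution described for $d=1$. So in the line $G_0$ decides by round $L$ with probability at least $1-(\lceil L/2\rceil+1)\delta\ge1-L\delta\ge2/3$. This contradicts (2.6). ∎

# 3. STRATEGIC ALLIANCE WITHOUT A BOUND ON THE ATTACKER

## 3.1 Preliminaries

The protocol runs in epochs. Epoch 0 has six rounds and no mining. Epoch $m\ge1$ has $16R$ rounds, numbered locally from 0, where

$$R=R_m=2^{m+4}\kappa . \tag{3.1}$$

Every signed text includes the signer's name, the epoch, the purpose of the signature and a label $\tau$ for the current run of the protocol.

**Names and tickets.** In each epoch every node creates a fresh verification key $v$. A *name* is a triple $(v,z,y)$, and its signatures are checked with $v$. For $m\ge1$, a name is a *ticket* if

$$F(\tau,m,v,z)=y\le p,\qquad p=\frac{\kappa}{HR}. \tag{3.2}$$

In local rounds $0,\dots,R-1$ the alliance is called, and each ally tries random $\lambda$-bit strings $z$ with its own key. A node that succeeds takes its first ticket as its name. Otherwise, and always in epoch 0, it takes the name $(v,0,1)$.

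A node is *calm* in a given round if fewer than $R$ distinct tickets of the current epoch occur in its pool.

**Lemma 1.** *In each epoch $m\ge1$, with probability at least $1-2e^{-\kappa}$, both of the following hold.*

*(i) Some honest name is a ticket.*

*(ii) All honest nodes are calm as long as the attacker has made at most $HR^2/(16\kappa)$ queries with prefix $(\tau,m)$.*

*Proof.* The allies make at least $HR$ queries, so (i) fails with probability at most $(1-p)^{HR}\le e^{-\kappa}$.

Put $n=\lfloor HR^2/(8\kappa)\rfloor$, so that $np\le R/8$. The first $n$ distinct queries with this prefix, whoever makes them, yield $R$ or more tickets with probability at most

$$\binom nRp^R\le(e/8)^R\le e^{-R}\le e^{-\kappa}.$$

Outside this event, $R$ tickets require more than $HR^2/(8\kappa)$ queries. The honest nodes make at most $2HR\le HR^2/(16\kappa)$ of them, because $R\ge32\kappa$. ∎

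**Relay.** Certain messages, specified in Section 3.3, are called *records*. They are relayed as in [11, 12].

- In local round $R+2r$, for $0\le r\le R$, each node *accepts* every record in its pool that has signatures of at least $r$ distinct tickets.
- In local round $R+2r+1$, for $0\le r<R$, each node whose name is a ticket signs every record in its pool that has signatures of at least $r$ distinct tickets, unless it has signed that record already.

Let $U_i$ be the set of records accepted by node $i$. The case $r=0$ shows that $U_i$ contains every record in the pool of $i$ in local round $R$.

**Lemma 2.** *If some honest name is a ticket and all honest nodes are calm in local round $3R$, then all honest sets $U_i$ are equal.*

*Proof.* Let $i$ accept a record in round $R+2r$. Calmness gives $r<R$. By (2.2), a fixed honest ticket holder signs the record in some round $R+2r'+1$ with $r'\le r$. Just before signing, it holds signatures of $r'$ tickets other than its own. In round $R+2(r'+1)\le3R$, every honest node therefore holds $r'+1$ signatures and accepts. ∎

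## 3.2 The Roll Call

A strong attacker can violate the hypothesis of Lemma 2, and a node may learn this one round later than another. The next procedure produces evidence of agreement that can be trusted whenever it arrives.

A *roll call* has steps $0,\dots,S$ in consecutive rounds, where $S=1$ in epoch 0 and $S=3R$ otherwise. All definitions below refer to one fixed roll call. It has two kinds of signed *statements*.

- A statement of level 0 is a *declaration* $(x,g)$, consisting of a block $x$ and an integer *grade* $g\ge0$.
- A statement of level $s\ge1$ is a *list*, which is a finite set of names containing its signer.

Let $M$ be a set of messages. Every declaration in $M$ is *supported*. A list of level $s$ in $M$ is *supported* if each of its members has a supported statement of level $s-1$ in $M$.

In step 0 an honest node signs its declaration. In step $s\ge1$ it signs the list of all names that have a supported statement of level $s-1$ in its pool.

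Declarations $(x,g)$ and $(x',g')$ are *compatible* if

$$|g-g'|\le1\qquad\text{and}\qquad\big(\min(g,g')\ge1\ \Rightarrow\ x=x'\big). \tag{3.3}$$

Any two distinct names, whether or not they occur in $M$, are *linked* in $M$ unless one of the following holds:

(a) $M$ contains a list signed by one of them that omits the other;

(b) $m\ge1$, and $M$ contains a declaration of one that is incompatible with a declaration of the other.

For $m\ge1$, a name is *stranded* if it has a list in $M$, is not a ticket, and is not linked to a ticket. In epoch 0 no name is stranded. Let $\Gamma(M)$ be the graph of links on the names that are not stranded. Adding messages can only remove links and strand names, so

$$M\subseteq M'\ \Longrightarrow\ \Gamma(M')\text{ is a subgraph of }\Gamma(M). \tag{3.4}$$

An honest node says that $M$ *certifies* $x$ if every name in the component of its own name in $\Gamma(M)$ has, in $M$, both a list and a declaration $(x,g)$ with $g\ge1$. This can be tested in polynomial time by a graph search. The neighbors of a name with a list lie on that list, and the test fails as soon as it reaches a name without a list.

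**Lemma 3.** *Suppose that $m=0$, or that some honest name is a ticket and the honest declarations are pairwise compatible. Let $M\subseteq M'$ be any sets of messages from the execution.*

*(i) Whether $M$ certifies $x$ does not depend on which honest node tests it. If it does, every honest node has declared $x$ with a positive grade.*

*(ii) If $M$ certifies $x$, so does $M'$.*

*(iii) Let $m\ge1$. If an honest node declares $(x,3R)$ and is calm in step $3R$, then its pool in that step certifies $x$.*

*Proof.* By (2.2) and induction on the level, every honest list contains all honest names. So neither (a) nor (b) separates two honest names. For $m\ge1$ one of them is a ticket, so none is stranded. The honest names thus form a clique in $\Gamma(M)$, which proves (i). By (3.4) their component can only shrink as $M$ grows, which proves (ii).

For (iii), let $M$ be the pool and $k_0$ the name of the node. Let $k_0,k_1,\dots,k_d$ be a shortest path in $\Gamma(M)$ with $d\le3R-1$.

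We claim that each $k_a$ has a supported list of level $3R-a$ in $M$. This holds for $a=0$. If it holds for some $a<d$, then $k_{a+1}$ is on that list by (a). So $k_{a+1}$ has a supported statement of level $3R-a-1\ge1$, which proves the claim. Since lists contain their signers, each $k_a$ also has a declaration in $M$.

The name $k_a$ is not stranded. Hence there is a ticket $c_a$ that equals $k_a$ or is linked to it. This ticket is on the list of $k_a$, so it occurs in $M$. Tickets are never stranded and the path is shortest, so $c_a=c_b$ implies $|a-b|\le2$. Thus at least $(d+1)/3$ tickets occur in $M$, and calmness gives $d<3R-1$.

It follows that no name is at distance $3R-1$ from $k_0$. Every name in the component is therefore the end of a path as above. Choose a declaration of each $k_a$. By (b), its grade is at least $3R-a\ge1$, and then by (3.3) its block is $x$. ∎

Parts (i) and (ii) hold however many tickets the attacker owns. Its work matters only in part (iii).

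## 3.3 The Protocol

In every epoch, node $i$ forms a *vote* $x_i$ and takes part in two roll calls. The first roll call locks the vote, and the second makes it final. The *records* of an epoch are the entries and the statements of the first roll calls of earlier epochs.

**Epoch 0.** In round 1 each node sends its input. Its vote $x_i$ is the set of entries in its pool in round 2. The first roll call takes rounds 2 and 3, with declaration $(x_i,1)$. The second takes rounds 4 and 5. There the node declares $(x_i,1)$ if its pool certifies $x_i$ in the first roll call, and $(x_i,0)$ otherwise.

**Epoch $m\ge1$.** For a local round $a$, define

$$\gamma_i(a)=\#\{t\in\{a+1,\dots,a+3R\}: i\text{ is calm in round }t\}. \tag{3.5}$$

The schedule is given in Table 1.

| Local rounds | Action of node $i$ |
|---|---|
| $0,\dots,R-1$ | Mine and choose a name |
| $R,\dots,3R$ | Relay records, then compute $U_i$ and $x_i$ |
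| $6R,\dots,9R$ | First roll call, declaring $(x_i,\gamma_i(3R))$ |
| $12R,\dots,15R$ | Second roll call, declaring $(x_i,\gamma_i(9R))$ |

**Table 1.** Schedule of an epoch. In the other rounds nodes only forward messages and apply the decision rule.

**Voting rule for $m\ge1$.** If $U_i$ certifies a block in the first roll call of some earlier epoch, then $x_i$ is the block certified in the latest such epoch. Otherwise $x_i$ is the set of entries in $U_i$.

**Decision rule.** As soon as the pool of a node certifies a block in the second roll call of any epoch, the node decides on that block, finishes the round and stops.

The moment of calling the alliance is thus observable. An ally mines exactly when a new epoch begins and it has not yet decided.

If the first decision is made in round $t$, stopping does not affect any view up to round $t+1$. We will show that all nodes decide by then. It therefore suffices to analyze the execution in which nobody stops. Assume that the conclusions of Lemma 1 hold in every epoch $m\ge1$ begun by round $N$. There are at most $\log_2N$ such epochs, which gives the probability in Theorem 1.

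**Lemma 4.** *The following hold in every epoch.*

*(i) Both roll calls satisfy the hypothesis of Lemma 3.*

*(ii) If an honest node $i$ declares a positive grade in the second roll call, then its pool at that time certifies $x_i$ in the first.*

*(iii) If $m\ge1$ and all honest nodes are calm in local round $15R$, all have decided by that round.*

*Proof.* For $m=0$, parts (i) and (ii) hold by definition. Let $m\ge1$.

A node that ceases to be calm stays so for the rest of the epoch. By (2.2), if one honest node is calm in round $t+1$, all are calm in round $t$. Hence $|\gamma_i(a)-\gamma_j(a)|\le1$ for honest $i,j$, and $\gamma_i(a)\ge1$ implies that all honest nodes are calm in round $a$.

A positive honest grade in either roll call therefore implies that all are calm in round $3R$. The sets $U_i$ are then equal by Lemma 2. By induction on the epoch, Lemma 3(i) applies to the earlier roll calls, so the votes are equal too. This proves (3.3), and hence (i).

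If $\gamma_i(9R)\ge1$, then $i$ is calm in round $9R$ and $\gamma_i(3R)=3R$. Lemma 3(iii) gives (ii). Under the hypothesis of (iii), every $\gamma_i(9R)$ equals $3R$, and Lemma 3(iii) applies to the second roll call. ∎

## 3.4 Proofs of the Main Results

*Proof of Theorem 1.* (i) Every honest pool contains all honest inputs from round 2 on. By Lemma 3(i), a certified block is an honest vote of the epoch in which it is certified. Induction on the epoch now shows that every honest vote, and so every decided block, contains all honest inputs.

Let $m$ be the least epoch whose second roll call ever leads an honest node to decide, and let $x$ be the block. By Lemma 3(i), all honest nodes voted $x$ in epoch $m$ and declared positive grades in its second roll call. By Lemma 4(ii), before that epoch ends, each of their pools certifies $x$ in its first roll call.

We claim that all honest votes in every epoch $m'\ge m$ equal $x$. Let $m'>m$ and assume the claim for epochs $m,\dots,m'-1$. In epoch $m'$, the set $U_i$ contains all statements that $i$ had received for the first roll call of epoch $m$ by the end of that epoch. By Lemma 3(ii), it certifies $x$ there. The voting rule therefore selects an epoch between $m$ and $m'-1$. The block certified in that epoch is an honest vote of that epoch, so it is $x$. This proves the claim, and it follows that every decided block is $x$.

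If a node decides in round $t$, then by (2.2) and Lemma 3(i)-(ii) all decide by round $t+1$.

(ii) Epoch $m\ge1$ ends in round $6+16(R_1+\dots+R_m)\le32R_m$. Since $L\ge32R_1$, there is a largest $m\ge1$ with $32R_m\le L$, and it satisfies $R_m>L/64$. This epoch ended without a decision. By Lemma 4(iii), some honest node ceased to be calm during it. By Lemma 1(ii), the number of the attacker's queries exceeds

$$\frac{HR_m^2}{16\kappa}>\frac{HL^2}{2^{16}\kappa}.$$

(iii) All votes in epoch 0 equal the union of the inputs, and every list consists of exactly the honest names. The first roll call certifies this vote by round 4, and the second by round 6. ∎

*Proof of Corollary 1.* Run the protocol repeatedly to decide blocks $X_1,X_2,\dots$. Run $n$ has label $\tau=(n,X_{n-1})$, where $X_0=\emptyset$. A node starts a run in the round after it decides the previous one. Its input consists of its pending entries and a fresh random $\lambda$-bit string.

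A node performs one round of the protocol in every second real round, but it forwards messages and applies the decision rule in every real round. If starting times differ by at most one real round, then (2.2) holds for protocol rounds. This is the only timing property used above. Decisions then also differ by at most one real round, so the same holds for the next run. At most $N$ epochs begin by round $N$. Consistency and the absence of mining without an attack follow as in Theorem 1.

Let $\sigma_n$ be the first round in which an honest node starts run $n$, and put $\sigma_0=1$. For $n\ge2$, the block $X_{n-1}$ contains the honest random strings of run $n-1$. Hence no query with the label of run $n$ is made before round $\sigma_{n-1}$. In the proof of Lemma 1(ii), count all queries with run number $n$ and epoch $m$ made from round $\sigma_{n-1}$ on, whatever block they name. The probability bound is unchanged, even though the attacker can influence $X_{n-1}$. So (2.3) applies to the attacker's queries made from round $\sigma_{n-1}$ on.

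Put $L=\lceil2^{18}\kappa(1+A/H)\rceil$, and assume inductively that $\sigma_n-\sigma_{n-1}\le2L$. If nobody has decided run $n$ by round $\sigma_n+2L-1$, then all nodes have performed $L$ protocol rounds, and

$$4LA>\frac{HL^2}{2^{16}\kappa}\ge4L(H+A).$$

This is impossible, so $\sigma_{n+1}-\sigma_n\le2L$. An entry given to an honest node in a round $t$ with $\sigma_n\le t<\sigma_{n+1}$ belongs to its input for run $n+1$ at the latest. It is in every honest ledger by round $\sigma_{n+2}\le t+4L$. ∎

# 4. SPECIAL CASE: A COORDINATED ALLIANCE

In [1] the allies have an agreement with one defender. Suppose that they put their hash power at its disposal. We model this by a single honest node, the *defender*, which can make $H$ queries in every round. All other honest nodes are observers. They do not know the defender's key, and the attacker may pose as any number of defenders.

## 4.1 The Exact Price of Delay

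**Theorem 3.** *For a coordinated alliance there is a protocol for a single block, depending only on $H$ and $\lambda$, such that the following hold against every attacker with probability $1-\mathrm{negl}$. The execution is safe. For every $r\ge2$, if the attacker makes fewer than*

$$Hr(r-1) \tag{4.1}$$

*queries, then all honest nodes decide by round $2r+1$, and the defender makes at most $(2r+1)H$ queries.*

For $L=2r+1$, the bound (2.5) equals $Hr(r-1)$. So among protocols with negligible error, the price (4.1) cannot be raised by even one query.

*Proof.* A *receipt* for a key $k$ is a triple $(k,z,F(k,z))$. The defender creates a key $k^*$ and sends $H$ new receipts for it in every round. All nodes keep forwarding messages.

Let $c_i(k,t)$ be the number of receipts for $k$ in $M_i(t)$, divided by $H$ and rounded down. The *seniority* of $k$ at node $i$ is defined by

$$w_i(k,1)=0,\qquad w_i(k,t+1)=\min\{w_i(k,t)+1,\ c_i(k,t+1)\}. \tag{4.2}$$

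A key that falls behind in its payments can thus never catch up. By (2.2) and induction on $t$, for honest $i,j$ and as long as the defender mines,

$$w_j(k,t+1)\ge w_i(k,t),\qquad w_i(k^*,t)=t-1. \tag{4.3}$$

An *$r$-ladder* for node $i$ in round $t$ is a sequence of distinct keys $k_1,\dots,k_r$ with

$$w_i(k_a,t)\ge2a,\qquad a=1,\dots,r. \tag{4.4}$$

The empty sequence is a 0-ladder. Each node puts its input into its pool in round 1. For $r=0,1,\dots$ the rules are as follows.

- In round $2r+1$, a node accepts every entry in its pool that is signed by all keys of some $r$-ladder. The first time that it has no $r$-ladder at all, it decides on the set of entries it has accepted.
- In round $2r+2$, the defender stops mining for good if it has no $r$-ladder. Otherwise it signs every entry in its pool that is signed by all keys of some $r$-ladder and that it has not yet signed.

Ladders can be found by sorting keys by seniority. If the defender stops in round $2r+2$, then by (4.3) no honest node had an $r$-ladder in round $2r+1$, so all have decided. For safety we may therefore suppose that the defender never stops and that nodes keep applying the acceptance rule after deciding.

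*No node accepts an entry after deciding.* Let $k_1,\dots,k_{r+1}$ be a ladder in round $2r+3$. Seniority grows by at most one per round, so $k_2,\dots,k_{r+1}$ was an $r$-ladder for the same node in round $2r+1$. Hence a node that once lacks a ladder of the required length lacks one in all later odd rounds.

*An entry accepted by one honest node is accepted by all.* Suppose that it is accepted in round $2r+1$. By (4.3), the defender signs it in some round $2r'+2$ with $r'\le r$. It does so on the evidence of an $r'$-ladder of signers. This ladder does not contain $k^*$, since the defender had not signed before. In round $2r'+3$, every honest node has these signatures and this ladder, and gives $k^*$ seniority $2r'+2$. Appending $k^*$ gives an $(r'+1)$-ladder of signers, so the node accepts.

These two facts show that all decided blocks are equal. They contain the honest inputs, because each node accepts its own input in round 1.

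Finally, the key $k_a$ of an $r$-ladder has at least $2aH$ receipts, and at most one key of the ladder is $k^*$. So an $r$-ladder requires the attacker to have made at least

$$2H\big(1+2+\dots+(r-1)\big)=Hr(r-1)$$

queries. With fewer queries no $r$-ladder ever exists. Then all nodes decide by round $2r+1$, and the defender mines in no later round. ∎

## 4.2 The Size of the Alliance

Suppose that a block must be final by round $2r+1$, where $r\ge2$, against every attacker with a total budget of $T$ queries. Let each member of a coordinated alliance have rate $q$. By Theorems 2(i) and 3, the least number of responding members with which this is possible, with negligible error, is

$$b=\left\lfloor\frac{T}{q\,r(r-1)}\right\rfloor+1. \tag{4.5}$$

The protocol is run with $H=bq$, and further volunteers stay idle. Let $B_\eta$ be binomial with parameters $\eta$ and $\varrho$. The smallest alliance that supplies $b$ members with probability at least $1-\delta$ has size

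$$\eta^*=\min\{\eta:\mathbb P\{B_\eta<b\}\le\delta\}\le\left\lceil\frac{b+\sqrt{2b\ln(1/\delta)}+2\ln(1/\delta)}{\varrho}\right\rceil. \tag{4.6}$$

The inequality follows from the Chernoff bound $\mathbb P\{B_\eta<b\}\le\exp(-(\mu-b)^2/(2\mu))$ for $\mu=\varrho\eta\ge b$. Table 2 gives an example. The acceptance rate is that of [1], and the attacker has half of the 60,000 nodes considered there.

| Name | Value | Description |
|---|---|---|
| $2r+1$ | 361 | Deadline in rounds |
| $T$ | $361\cdot30{,}000\,q$ | Work of 30,000 miners until the deadline |
| $\varrho$ | 0.7 | Acceptance rate |
| $\delta$ | $10^{-9}$ | Allowed probability that too few members respond |
| $b$ | 337 | Responding members needed, from (4.5) |
| $\eta^*$ | at most 710 | Size of the alliance, from (4.6) |

**Table 2.** An example with a coordinated alliance.

Matching this attacker's hash rate would take 30,000 responding members. Moreover, provided that $b$ members respond, an underestimate of $T$ can only postpone the block. It cannot cause a double spend.

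# 5. CONCLUSION

For honest nodes that stay online in a synchronous network, a standby alliance of known strength removes the need for an honest majority and for any known bound on the attacker. The alliance mines only when agreement has visibly stalled. The attacker can buy delay at a quadratic price, but it cannot buy disagreement. For a coordinated alliance the price is known exactly, and so is the number of responding members needed to meet a deadline.

For uncoordinated allies, a factor of order $\kappa$ remains between Theorems 1 and 2, and the constants in Theorem 1 have not been optimized. Closing this gap, limiting the traffic that an attacker can make honest nodes forward, and allowing corruption during the execution are left open.
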